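# Asymmetries Without Architectures: Finding Any Nontrivial Robust Classifier Is Σ₂ᴾ-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Attacking a ReLU classifier is NP-complete, while choosing robust parameters for a prescribed architecture is $\Sigma_2^P$-complete. This leaves a defender three ways out: changing the model, running attacks at inference time as Counter-Attack does, or settling for robustness against bounded attackers. We show that the asymmetry survives all three at once, for deterministic classifiers under $L_\infty$ perturbations and in the worst case over data distributions.

Suppose that a network with three hidden layers has two classes whose robust points each make up 49% of the data. We prove that it is $\Sigma_2^P$-hard to find a classifier of any form that reaches even 1%. With $K$ labels, it is $\Sigma_2^P$-hard to beat chance by a constant when such a network has robust top-$k$ accuracy just below $k/(k+1)$. Both results follow from a black-box attack that, given an NP oracle, either breaks the classifier or extracts the solution of an $\exists\forall$ formula. Unless the polynomial hierarchy collapses, every polynomial-time defense with exact attacks at training and inference time is thus broken, on some of these tasks, by an attacker with the same oracle.

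## 1 Introduction

Defenses against adversarial examples are often broken soon after they appear. Marro [18] and Marro and Lombardi [19] proposed a structural explanation: an attacker answers an $\exists$ question, while a defender answers an $\exists\forall$ question. They proved that attacking is NP-complete and that finding robust parameters is $\Sigma_2^P$-complete. They then introduced Counter-Attack (CA), which attacks its own input at inference time, and showed that fooling it is $\Sigma_2^P$-complete.

Their lower bound for defenses prescribes both the architecture and the set of valid parameters. Some restriction is needed, since a constant classifier is perfectly robust. However, a real defender can enlarge the model, use an ensemble or add CA, and only needs to resist attackers that can actually be run. The underlying question therefore remains: *if exact attacks were free, could we build good defenses?*

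We show that in general we could not, unless the polynomial hierarchy collapses. The defender receives the code that generates the data. It may use polynomially many exact attacks during training and at inference time, and it may output any deterministic classifier within this budget. For every constant $\gamma>0$, we construct two families of $L_\infty$ tasks on 8-bit inputs:

- **Without labels (Theorem 1).** A ReLU network with three hidden layers has two classes whose robust points each have probability at least $1/2-\gamma$. Every defense, on some such task, has a class in which the points that survive our attack have probability below $\gamma$.
- **With $K$ labels (Theorem 2).** The classes are linearly separable, and such a network has robust top-$k$ accuracy at least $k/(k+1)-\gamma$. Every defense, on some such task, has accuracy below $k/K+\gamma$ under our attack.

For ten classes and $k=1$, the second gap is 49% against 11%. For a thousand classes and $k=5$, it is 83% against 0.6%. The constant $k/(k+1)$ is optimal as $K$ grows (Theorem 3).

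The attacker is fixed before the defense and uses the classifier only as a black box. It needs the same NP oracle as the defender and no more, so the worst-case hardness of fooling CA offers no protection on these tasks. Our exact assumption, $\Sigma_2^P\not\subseteq BPP^{NP}$, is also necessary. Without oracles, the same construction breaks every polynomial-time defense with a polynomial-time attack, unless $NP=RP$.

## 2 Preliminaries

### 2.1 Background and Related Work

**Complexity of attacks and defenses.** Verifying ReLU networks was shown to be intractable in [15]. The closest results to ours are those of [18, 19]. Other security properties of networks are placed in the polynomial hierarchy in [29]. The lower bounds for robust learning in [2, 8] restrict the form of the output. Those in [6, 7] do not, but they rely on statistical queries or on cryptography, and neither constrains a defender with an NP oracle. Cryptography can also make a classifier robust against bounded attackers only [13].

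**Improper defenses.** Leaving the original model class can make robust learning possible [22]. Ensembles reduce robust learning to ordinary learning when a perfect classifier exists [23], and otherwise reach twice the optimal error [1, 12]. Lower bounds for a fixed architecture therefore need not extend to general defenses.

**Concentration.** Adversarial examples are inevitable on concentrated distributions [16], which has motivated attempts to measure concentration [17]. Corollary 1 shows that this is $\Sigma_2^P$-hard for a given generator.

**Techniques.** We adapt several known ideas:

- Our graph is a relative of the Borsuk graph [10], and its gap resembles that of [3].
- List decoding was used in [9] to turn query lower bounds into NP-hardness. Dispersers were used for $\Sigma_2^P$-hardness of approximation in [28].
- The selectors of Section 3.3 are a form of the indexing gadget [24].
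- Lemma 5 follows the transportation method of Marton [20] and Talagrand [26]. Algorithmic versions of concentration and of coordinate-wise transport appear in [11, 4].

### 2.2 Formalization

Let $X=\{-128,\dots,127\}^d$. Fix an integer $1\le\varepsilon\le63$, for instance $\varepsilon=8$, and let $B(x,\varepsilon)=\{z\in X:\|z-x\|_\infty\le\varepsilon\}$. Networks have ReLU activations and integer weights. They predict their largest output, or their $k$ largest outputs, with ties broken by index. The *size* of a network is the bit length of its description.

**Definition 1 (Task).** A task consists of a circuit that generates genuine examples from uniformly random inputs, together with a size bound $s$ in unary. Examples are either unlabeled points $x\in X$ or pairs $(x,c)\in X\times[K]$.

**Definition 2 (Adversarial Example).** In an unlabeled task, a classifier is a function $h:X\to\{0,1\}$, and $z\in B(x,\varepsilon)$ is adversarial for $x$ if $h(z)\ne h(x)$. In a labeled task, $h$ maps each input to a set of $k$ labels, and $z\in B(x,\varepsilon)$ is adversarial for $(x,c)$ if $c\notin h(z)$. An example is *robust* if no point is adversarial for it. It *survives* an attacker if the attacker returns no such point.

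**Definition 3 (Balance and Accuracy).** In an unlabeled task, the *robust balance* of $h$ is
$$\min_{b\in\{0,1\}}\Pr[h(x)=b\text{ and }x\text{ is robust}].$$
In a labeled task, its *robust accuracy* is $\Pr[(x,c)\text{ is robust}]$. Replacing "is robust" with "survives $\mathcal A$" gives the balance and accuracy *under $\mathcal A$*, which are at least as large.

A constant classifier has balance 0. Requiring a small positive balance excludes it without saying anything about architectures.

Since exact attacks are NP-complete [18, Theorem 1], being able to attack arbitrary networks exactly is equivalent to having an NP oracle.

**Definition 4 (Attack-Based Algorithms).** An *attack-based defense* is a randomized polynomial-time algorithm with an NP oracle. It receives a task and outputs a classifier, given as a deterministic circuit that may contain NP-oracle gates. An *attack-based attacker* is a randomized polynomial-time algorithm with an NP oracle and query access to the classifier.

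This covers polynomially many rounds of adversarial training with exact attacks and globally optimal fitting, ensembles, and CA with any fallback rule of the same power. Corollary 4 treats classifiers that flag inputs.

We reduce from the following problem. Given a Boolean circuit $\psi(u,w)$ with $u\in\{0,1\}^n$, say that $w$ *refutes* $u$ if $\psi(u,w)=0$. Call $u$ a *solution* if nothing refutes it. Deciding whether $\psi$ has a solution is $\Sigma_2^P$-complete [25]. Both the attacker and the defense may read $\psi$.

Besides the Berry–Esseen theorem and Pinsker's inequality, we use three published results.

- **List decoding [14].** Given $H\subseteq\mathbb F_q^2$, all polynomials of degree at most $n$ whose graph contains more than $\sqrt{n|H|}$ points of $H$ can be listed deterministically in time polynomial in $q$ and $n$.
- **The DKW inequality [21].** The empirical distribution function $\hat G$ of $D$ independent samples from $G$ satisfies $\Pr[\|\hat G-G\|_\infty>a]\le2e^{-2Da^2}$. Hence $\mathbb E\|\hat G-G\|_\infty^2\le1/D$.
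- **Uniform generation [5].** With an NP oracle, a uniformly random satisfying input of a satisfiable circuit can be sampled in expected polynomial time.

## 3 Hard Tasks

### 3.1 Overview

Each candidate $u$ colors most points of a high-dimensional cube. Two nearby points receive different colors from only a short list of candidates, and we link the points if every candidate on that list can be refuted. The coloring of a solution is then consistent with all links. We turn links into overlaps between $L_\infty$ balls, so that this coloring yields a robust network.

Fix constants $2\le m\le K$ and a rational $\eta\in(0,1/2)$. Fix also one of two *modes*, which specify a set $J\subseteq\mathbb Z_m$ and offsets $o_1,\dots,o_m\in\mathbb Z_m$:

- in the *equal mode*, $J=\{0\}$ and $o_i=0$;
- in the *distinct mode*, $J=\mathbb Z_m\setminus\{0\}$ and $o_i=i$.

In both modes, $o_j-o_i\in J$ for $i\ne j$. Choose an integer $\rho$, a power of two $t$, and constants $\delta,\kappa$ with
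$$\rho^2\ge24m\big(4+\ln(1/\eta)\big),\qquad \sqrt t\ge4m(4m/\eta)^m,\qquad \delta=\frac{\eta}{2m^2},\qquad \kappa=\frac{4\rho^2}{\delta^2}.$$
Let $q$ be the least power of 4 that is at least $\max(\kappa^3n,q_0)$, for a sufficiently large constant $q_0$. Let $Q$ be the least power of two that is at least $mq$. Set $D=mq^2$ and $\tau=\delta Q\sqrt q$. Note that $D\le Q^2$.

### 3.2 Colorings

A *vertex* is an element $v$ of $V=\{1,\dots,Q\}^D$, with coordinates $v_{j,e}$ indexed by $j\in\mathbb Z_m$ and $e\in\mathbb F_q^2$. For $u\in\{0,1\}^n$, let $\Gamma_u\subseteq\mathbb F_q^2$ be the graph of the polynomial of degree less than $n$ with coefficients $u$. Let
$$S^u_j(v)=\sum_{e\in\Gamma_u}v_{j,e}.$$
The vertex $v$ has *$u$-color* $j$ if $S^u_j(v)-S^u_{j'}(v)>\tau$ for all $j'\ne j$. If there is no such $j$, it is uncolored. The rotation $(Rv)_{j,e}=v_{j-1,e}$ adds 1 to the $u$-color, for all $u$ simultaneously.

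**Lemma 1.** For every $u$ and $j$, a uniform vertex has $u$-color $j$ with probability at least $(1-\eta)/m$.

*Proof.* For $j\ne j'$, the difference $S_j^u-S_{j'}^u$ is a sum of $q$ independent, identically distributed centered variables. Each is bounded by $Q$ and has variance $(Q^2-1)/6\ge Q^2/9$. By Berry–Esseen,
$$\Pr\big[|S_j^u-S_{j'}^u|\le\tau\big]\le6\delta/\sqrt{2\pi}+O(q^{-1/2})\le3\delta.$$
A vertex is thus uncolored with probability at most $3\delta\binom m2\le\eta$. By rotation, all colors are equally likely. ∎

Two vertices are *close* if $\|v-v'\|_2\le\rho Q$. A candidate $u$ *separates* them if both have $u$-colors and these differ.

**Lemma 2.** The candidates that separate two close vertices can be listed in polynomial time.

*Proof.* Suppose that $u$ gives $v$ and $v'$ the colors $j\ne j'$. Then $S_j^u-S_{j'}^u$ changes by more than $2\tau$ between them, so one of the two scores changes by more than $\tau$. Call its index $i$, and let $\Delta_e=|v_{i,e}-v'_{i,e}|$. Then $\sum_{e\in\Gamma_u}\Delta_e>\tau$ and $\|\Delta\|_2\le\rho Q$.

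The set $H=\{e:\Delta_e>\tau/(2q)\}$ has at most $4q^2\rho^2Q^2/\tau^2=\kappa q$ elements. Points outside $H$ contribute at most $\tau/2$ to the sum over $\Gamma_u$. By Cauchy–Schwarz,
$$|\Gamma_u\cap H|>\frac{(\tau/2)^2}{\rho^2Q^2}=\frac q\kappa\ge\sqrt{n\kappa q}\ge\sqrt{n|H|}.$$
We therefore run list decoding for each of the $m$ values of $i$, and keep the candidates that separate $v$ and $v'$. ∎

Two vertices are *linked* if they are close and every candidate that separates them can be refuted. Write $v\sim v'$ if $R^iv$ and $v'$ are linked for some $i\in J$. A solution never separates linked vertices. Hence, for a solution $u$:
$$v\sim v'\text{ with }u\text{-colors }j,j'\quad\Longrightarrow\quad j'-j\in J.\tag{3.1}$$

By Lemma 2, the relation $\sim$ is in NP: a witness consists of $i$ and one refutation per listed candidate. The Cook–Levin construction gives a polynomial-size 3CNF formula $\chi$ such that
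$$v\sim v'\iff\exists a\in\{0,1\}^\mu.\ \chi(v,v',a).$$

We also obtain a deterministic polynomial-time procedure **Link**, with an NP oracle. It receives $v,v'$ and $i\in J$ such that $R^iv$ is close to $v'$. It lists the separating candidates and searches for a refutation of each. It then returns either a solution of $\psi$ or a string $a$ that satisfies $\chi(v,v',a)$.

### 3.3 Encoding Vertices as Inputs

The data generator cannot find the strings $a$. We instead give each example random shares, so that $a$ arises as the XOR of shares held by two examples.

A *descriptor* is a pair $y=(v,\omega)$ with $v\in V$ and $\omega=(\sigma,r)$. Here $\sigma\in[t]$ is a *selector*, and $r$ contains one *share* $r_{c,l}\in\{0,1\}^\mu$ for each $c\in[K]$ and $l\in[t]$. Since $Q$ and $t$ are powers of two, binary encoding identifies the set $Y$ of descriptors with $\{0,1\}^\ell$ for some $\ell$.

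Each example also has a *side* $c\in[K]$. For $c<c'$, we call $(c,y)$ and $(c',y')$ *compatible* if
$$\chi\big(v,\ v',\ r_{c',\sigma'}\oplus r'_{c,\sigma}\big)\text{ holds}.\tag{3.2}$$
Compatibility implies $v\sim v'$.

**Tests.** Once both selectors are fixed, a clause of (3.2) reads at most three bits of $y$ and three bits of $y'$. A *test* $\theta$ for the pair $c<c'$ consists of a clause, values for both selectors, and values for these bits that falsify the clause. Let $L_\theta(y)$ and $L'_\theta(y')$ indicate that $y$ and $y'$, respectively, agree with $\theta$. Both are conjunctions of literals. There are polynomially many tests, and the pair is compatible exactly when no test has $L_\theta(y)=L'_\theta(y')=1$.

**Definition of $\Phi$.** The input space has one block of $\ell+1$ coordinates per side, and one coordinate per test. The point $\Phi(c,y)\in X$ has:

- the entries $2\varepsilon(2y_1-1),\dots,2\varepsilon(2y_\ell-1),\,2\varepsilon$ in block $c$;
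- the entry $2\varepsilon L_\theta(y)$ at each test of a pair $c<c'$;
- the entry $-2\varepsilon L'_\theta(y)$ at each test of a pair $c'<c$;
- zeros elsewhere.

A genuine input is $x=\Phi(c,y)$ for uniform $c$ and $y$. In labeled tasks, its label is $c$. The last coordinates of the blocks separate the sides linearly.

We say that $z\in X$ *shows* $(c,y)$ if $z$ has the same strict sign as $\Phi(c,y)$ wherever the latter is nonzero.

**Lemma 3.**

(a) Let $x_i=\Phi(c_i,y_i)$ encode $m$ pairwise compatible descriptors on distinct sides. Then $\frac12\sum_jx_j$ lies in every $B(x_i,\varepsilon)$, and $\|x_i-x_j\|_\infty\le2\varepsilon$.

(b) If $\|z-\Phi(c,y)\|_\infty<2\varepsilon$, then $z$ shows $(c,y)$.

(c) Suppose that $z$ shows $(c,y)$ or lies in $B(\Phi(c,y),2\varepsilon)$. Then every other pair $(c',y')$ shown by $z$ has $c'\ne c$ and is compatible with $(c,y)$.

*Proof.* In (a), each coordinate is nonzero in at most one $x_i$, where it equals $\pm2\varepsilon$. Both claims follow. Part (b) is immediate. In (c), either hypothesis prevents $\Phi(c,y)$ and $\Phi(c',y')$ from having opposite strict signs in any coordinate. Distinct descriptors on one side have opposite signs somewhere in their block, and incompatible ones have opposite signs at some test. ∎

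**Lemma 4.** For every $u$, a network with three hidden layers has units $N_{c,j}$ in its last hidden layer with the following values: $N_{c,j}(z)=1$ if $z$ shows a descriptor on side $c$ whose vertex has $u$-color $j$, and $N_{c,j}(z)=0$ otherwise. Its size is bounded by a polynomial in $|\psi|$ that does not depend on $u$.

*Proof.* On integers, $\mathbf 1[a>0]=\mathrm{ReLU}(a)-\mathrm{ReLU}(a-1)$. The first layer thus provides all the bits $\mathbf 1[z_i>0]$ and $\mathbf 1[z_i<0]$. The only descriptor that $z$ can show on side $c$ is the string $y$ given by the bits $\mathbf 1[z_i>0]$ of block $c$.

The required condition can fail in the following ways:

- an entry of the block is zero, or its last entry is not positive;
- $y$ agrees with a test whose coordinate lacks the required sign;
- one of the $m-1$ color inequalities is false.

Each of these events is an integer threshold of an affine function of the first-layer bits. The second layer computes their indicators, and the third computes $\mathrm{ReLU}(1-\text{number of failures})$. ∎

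## 4 The Team Attack

If several examples need conflicting predictions at a common point, that point is adversarial for at least one of them. However, the classifier chooses which one. An attacker that starts from $x$ and finds a conflicting $x'$ may only learn how to attack $x'$.

We therefore construct a distribution on conflicting tuples that can be sampled *starting from any member*. Whichever member the classifier sacrifices can then find the tuple by itself. We repeat this on the examples that survive.

### 4.1 Coupling the Vertices

**Lemma 5.** Let $b_1,\dots,b_m:V\to[0,1]$ have means at least $\eta$, and let $P_j$ be the distribution proportional to $b_j$. There is a coupling $(v_1,\dots,v_m)$ of $P_1,\dots,P_m$ such that:

(a) With probability at least $3/4$, all pairs are close.

(b) For each $i$, a procedure that receives $v_i$ samples the other vertices exactly from their conditional law. It accesses $b_j$ only by tossing coins of bias $b_j(v)$, with polynomial overhead. If $v_i\sim P_i$, then for each $j$ and $v$ it tosses the coin $b_j(v)$ at most $D^2/(\eta|V|)$ times in expectation.

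*Proof.* We build the vertices one coordinate at a time. At step $l$, each party $j$ draws $D$ independent samples from the law under $P_j$ of its next coordinate, given its own prefix. It then sorts them. A single uniform rank $k_l\in[D]$ is drawn, and each party keeps its sample of that rank. A uniformly chosen member of an independent sample has the original law, so $v_j\sim P_j$.

(a) Fix $j$. At step $l$, let $G$ be the conditional distribution function and $\hat G$ the empirical one. Let $E_l=\|\hat G-G\|_\infty$, and let $T_l$ be the total variation distance between the conditional law and the uniform law. The retained value $a$ satisfies $\hat G(a-1)<k_l/D\le\hat G(a)$. Therefore
$$\left|\frac aQ-\frac{k_l}D\right|\le T_l+E_l+\frac1Q.$$
The density of $P_j$ with respect to the uniform law is at most $1/\eta$. Pinsker's inequality and the chain rule for relative entropy give $\sum_l\mathbb E\,T_l^2\le\frac12\ln(1/\eta)$. The DKW inequality gives $\sum_l\mathbb E\,E_l^2\le1$. With $\xi=(k_l/D)_{l\le D}$ and $D\le Q^2$, we obtain
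$$\mathbb E\|v_j/Q-\xi\|_2^2\le3\left(\tfrac12\ln(1/\eta)+2\right)\le\frac{\rho^2}{16m}.$$
By Markov's inequality and a union bound, with probability at least $3/4$ every $v_j/Q$ is within $\rho/2$ of the common point $\xi$.

(b) An equivalent way to perform step $l$ is for party $i$ to keep its *first* sample, and to let $k_l$ be the rank of that sample, with ties broken at random. Indeed, this rank is uniform and independent of the sorted sample.

Given the entire past, the law of the first sample depends only on the prefix of $v_i$. We may therefore draw all of $v_i$ from $P_i$ in advance and use its coordinates as the first samples. This samples the other vertices given $v_i$.

The remaining samples are obtained by rejection. Given a prefix $\pi$ of party $j$, we draw uniform completions $v$ until the coin $b_j(v)$ lands heads. Suppose that $\pi$ has $C$ completions, on which $b_j$ has mean $M>0$. Each completion is tried $1/(CM)$ times in expectation, and $\pi$ occurs with probability $CM/(|V|\,\mathbb E b_j)$. Each sample thus costs at most $1/(\eta|V|)$ expected tosses of any given coin. Each party draws at most $D^2$ samples. ∎

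### 4.2 Coupling the Shares

**Lemma 6.** Fix sides $c_1<\dots<c_m$ and strings $a_{ij}\in\{0,1\}^\mu$. Let $\nu$ be the uniform distribution on tuples $(\omega_1,\dots,\omega_m)$, with $\omega_i=(\sigma_i,r^i)$, that satisfy
$$r^i_{c_j,\sigma_j}\oplus r^j_{c_i,\sigma_i}=a_{ij}\qquad\text{for all }i<j.$$
Each $\omega_i$ is uniform, and the others can be sampled efficiently given $\omega_i$. Moreover, for all $[0,1]$-valued functions $g_i$,
$$\Big|\mathbb E_\nu\prod_ig_i(\omega_i)-\prod_i\mathbb E\,g_i\Big|\le\frac m{\sqrt t}.$$

*Proof.* For fixed selectors, the constraints involve disjoint pairs of shares, and the two shares in a pair belong to different parties. The selectors are therefore independent and uniform, and each $r^i$ is uniform given all selectors. To sample given $\omega_i$, draw the other selectors, complete each constrained pair uniformly, and draw all remaining shares uniformly.

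Call a share *exposed* if it occurs in a constraint. Let $U_i$ be the conditional expectation of $g_i(\omega_i)$ given the selectors and the exposed shares. The other shares are independent, so $\mathbb E_\nu\prod_i g_i=\mathbb E\prod_i U_i$. Let $W_i=\mathbb E[g_i\mid\sigma_i]$, so that $\mathbb E\prod_i W_i=\prod_i\mathbb E g_i$.

Fix $\sigma_i$, and expand $g_i$ in the Fourier basis on the bits of $r^i$. Then $U_i-W_i$ retains exactly the nonconstant characters supported on exposed shares. Each share is exposed with probability at most $1/t$ over the other selectors. Parseval's identity gives $\mathbb E(U_i-W_i)^2\le1/t$. The claim follows from $|\prod U_i-\prod W_i|\le\sum|U_i-W_i|$. ∎

### 4.3 Definition of the Attack

A *group* is a pair $(c,A)$, where $c$ is a side and $A\subseteq Y$ is defined by a condition on $h(\Phi(c,y))$. We fix a constant number of groups, with those on the same side disjoint.

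We also fix a family of *teams*. A team is an $m$-tuple of groups $(c_i,A_i)$, with $c_1<\dots<c_m$, that has the following property for every $h$:

> If the descriptors $y_i\in A_i$ are pairwise compatible and $x_i=\Phi(c_i,y_i)$, then one of the points $x_1,\dots,x_m,\frac12\sum_jx_j$ is adversarial for one of the $x_i$.

We say that an attacker *fails* if it returns neither an adversarial example nor a solution of $\psi$.

**Lemma 7.** There is an attack-based attacker $\mathcal A$ such that, for every $h$, every team contains a group $(c,A)$ with
$$\Pr_{y,\,\mathcal A}\big[y\in A\text{ and }\mathcal A\text{ fails on }\Phi(c,y)\big]<2\eta,$$
where $y$ is uniform. The attacker uses its NP oracle only to search for refutations.

*Proof.* Fix $h$. We start from the attack that always fails and improve it in rounds. Note that an attack can read $(c,y)$ from its input. For a group $g=(c,A)$ and the current attack, let
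$$p_g(y)=\mathbf 1[y\in A]\cdot\Pr[\text{the attack fails on }\Phi(c,y)],\qquad\alpha_g=\mathbb E_y\,p_g(y).$$
One query to $h$ and one run of the attack give a coin of bias $p_g(y)$.

**One round.** Suppose that all groups of some team have $\alpha_g\ge\eta$. Index their functions and means as $p_i$ and $\alpha_i$, and let $\bar p_i(v)=\mathbb E_\omega\,p_i(v,\omega)$. Define a law $\Lambda$ on tuples of descriptors $y_i=(v_i,\omega_i)$ as follows.

1. Apply Lemma 5 to $b_i(v)=\bar p_i(R^{o_i}v)$, obtaining $\tilde v_1,\dots,\tilde v_m$. Set $v_i=R^{o_i}\tilde v_i$, so that $v_i$ has law proportional to $\bar p_i$. Let $\mathcal E$ be the event that the $\tilde v_i$ are pairwise close.
2. On $\mathcal E$, the vertex $R^{o_j-o_i}v_i$ is close to $v_j$. In this case, run Link on every pair $i<j$.
3. If $\mathcal E$ holds and all calls return strings $a_{ij}$, draw the $\omega_i$ from the law $\nu$ of Lemma 6. This makes the descriptors pairwise compatible. Otherwise, draw the $\omega_i$ independently and uniformly.

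Under $\Lambda$, each $\omega_i$ is uniform and independent of $(v_1,\dots,v_m)$. Lemmas 5 and 6 thus let us sample from $\Lambda$ conditioned on any one $y_i$.

The new attack first runs the old one. If that fails and the input belongs to the $i$-th group of the team, it samples from $\Lambda$, with fresh randomness, conditioned on $y_i$ being its own descriptor. It returns any solution found by Link. Otherwise it checks the $m+1$ points in the definition of a team, and returns one that is adversarial for its input, if there is one.

**Progress.** Let $\mathcal S_i$ be the set of tuples on which this last step succeeds for party $i$. Every tuple in $\mathcal E$ with $\prod_jp_j(y_j)>0$ belongs to some $\mathcal S_i$, because either Link found a solution or the team property applies.

Condition on a uniform input of side $c_i$ lying in the $i$-th group and on the old attack failing. The descriptor then has law proportional to $p_i$. The resulting tuple therefore has density $p_i(y_i)/\bar p_i(v_i)$ with respect to $\Lambda$. This density is at least $\prod_jp_j(y_j)$. Hence $\sum_g\alpha_g$ decreases by
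$$\sum_i\alpha_i\,\mathbb E_\Lambda\!\left[\frac{p_i(y_i)}{\bar p_i(v_i)}\mathbf 1_{\mathcal S_i}\right]\ \ge\ \eta\,\mathbb E_\Lambda\Big[\mathbf 1_{\mathcal E}\prod_jp_j(y_j)\Big]\ \ge\ \eta\left(\mathbb E_\Lambda\Big[\mathbf 1_{\mathcal E}\prod_j\bar p_j(v_j)\Big]-\frac m{\sqrt t}\right).$$
The last step applies Lemma 6 with the vertices fixed.

Since $v_j$ has law proportional to $\bar p_j$,
$$\Pr\left[\bar p_j(v_j)<\frac\eta{4m}\right]\le\frac{\eta}{4m\,\alpha_j}\le\frac1{4m}.$$
With probability at least $1/2$, therefore, $\mathcal E$ holds and all $\bar p_j(v_j)$ are at least $\eta/(4m)$. By the choice of $t$, the decrease is at least the constant
$$\zeta=\frac\eta4\left(\frac\eta{4m}\right)^m.$$
Initially $\sum_g\alpha_g\le K$. After at most $K/\zeta$ rounds, every team thus contains a group with $\alpha_g<\eta$.

**Running time.** Let $C$ bound the expected time of the old attack on a uniform descriptor of any side. To toss $b_j(v)$, we draw a uniform $\omega$ and toss $p_j(R^{o_j}v,\omega)$. When the new step runs, $\tilde v_i$ has law $P_i$, so Lemma 5(b) applies.

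Each toss uses fresh randomness. The expected total time of the tosses is thus the sum, over all coins, of the expected number of tosses times the expected time of one toss. The new attack consequently has expected time at most
$$C+\frac{mD^2}{\eta}\big(C+\mathrm{poly}(|\psi|)\big)+\mathrm{poly}(|\psi|).$$
After a constant number of rounds, this is bounded by a polynomial $C^*$ that does not depend on $h$. Stopping after $C^*/\eta$ steps increases each $\alpha_g$ by at most $\eta$.

**Independence from $h$.** Only the sequence of chosen teams depends on $h$. There are a constant number of sequences of length at most $K/\zeta$. The attacker $\mathcal A$ runs the truncated attack for each of them, and fails only if all these runs fail. ∎

## 5 Complexity Analysis

In Theorems 1 and 2, the task is computed from $\psi$ in deterministic polynomial time. Probabilities are over a genuine example and the coins of the attacker. We may assume that $\gamma$ is rational and less than 1.

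### 5.1 Finding Any Nontrivial Robust Classifier Is $\Sigma_2^P$-Hard

**Theorem 1.** For every $\gamma>0$, there are a map from circuits $\psi$ to unlabeled tasks and an attack-based attacker $\mathcal A$ such that:

(a) If $\psi$ has a solution, a network of size at most $s$ with three hidden layers has robust balance at least $1/2-\gamma$.

(b) If any function $h:X\to\{0,1\}$ has balance at least $\gamma$ under $\mathcal A$, then $\mathcal A$, run against $h$, returns a solution of $\psi$ with probability at least $\gamma/2$.

*Proof.* Use the equal mode with $m=2$, $\eta=\gamma/6$ and $K=\lceil1/\eta\rceil$ sides.

(a) Let $u$ be a solution. Add to the network of Lemma 4 the outputs $f_j=\sum_cN_{c,j}$ for $j\in\{0,1\}$, and let $s$ be the resulting size bound. Let $x=\Phi(c,y)$ have a vertex of color $j$, and let $z\in B(x,\varepsilon)$.

By Lemma 3(b), $f_j(z)\ge1$. By Lemma 3(c) and (3.1), $z$ shows no descriptor of the other color, so $f_{1-j}(z)=0$. Thus $x$ is robust with prediction $j$, and Lemma 1 gives the bound.

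(b) For each side $c$ and bit $b$, take the group $\{y:h(\Phi(c,y))=b\}$. Any two groups with different sides and different bits form a team. Indeed, their common point from Lemma 3(a) disagrees with one of the two predictions.

Call a group *heavy* if its probability in Lemma 7 is at least $2\eta$. No team consists of two heavy groups. If bit 0 has heavy groups on two sides, then bit 1 has none. Some bit $b$ therefore has at most one heavy group, and
$$\Pr[h(x)=b\text{ and }\mathcal A\text{ fails}]\le1/K+2\eta\le\gamma/2.$$
By hypothesis, $h(x)=b$ and $x$ survives with probability at least $\gamma$. Whenever $x$ survives and $\mathcal A$ does not fail, $\mathcal A$ has returned a solution. ∎

### 5.2 Beating Chance Is $\Sigma_2^P$-Hard

**Theorem 2.** For all constants $k\ge1$, $K\ge k+2$ and $\gamma>0$, there are a map from circuits $\psi$ to labeled tasks and an attack-based attacker $\mathcal A$ with the following properties. The $K$ classes are equally likely and linearly separable, and:

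(a) If $\psi$ has a solution, a network of size at most $s$ with three hidden layers has robust top-$k$ accuracy at least $k/(k+1)-\gamma$.

(b) If any top-$k$ classifier $h$ has accuracy at least $k/K+\gamma$ under $\mathcal A$, then $\mathcal A$, run against $h$, returns a solution of $\psi$ with probability at least $\gamma/2$.

*Proof.* Use the distinct mode with $m=k+1$ and $\eta=\gamma/4$. Label each example with its side.

(a) Let $u$ be a solution, and use the outputs $f_c=\sum_{j\ne0}N_{c,j}$. By Lemma 3(c) and (3.1), the colored descriptors shown by any $z$ have distinct colors. At most $k$ outputs are therefore positive at $z$.

If $x=\Phi(c,y)$ has a nonzero color, then $f_c=1$ throughout $B(x,\varepsilon)$, so $c$ is always among the top $k$. By Lemma 1, this happens with probability at least $(1-\eta)k/(k+1)$.

(b) Take one group $(c,Y)$ per class. Any $k+1$ classes form a team, since the prediction at their common point omits one of them. By Lemma 7, $\mathcal A$ fails with probability at least $2\eta$ on at most $k$ classes. Its overall failure probability is thus at most $k/K+\gamma/2$. We conclude as in Theorem 1. ∎

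By Lemma 3(b), the networks in both theorems keep their guarantees at every radius below $2\varepsilon$.

### 5.3 Corollaries

Call a task *defensible* if it has a network as in part (a) of the relevant theorem. The *target* is balance $\gamma$ in Theorem 1 and accuracy $k/K+\gamma$ in Theorem 2. We take $\gamma$ small enough that the target lies strictly below the value in part (a).

**Corollary 1 (Recognizing Defensible Tasks Is $\Sigma_2^P$-Hard).** In both settings, it is $\Sigma_2^P$-hard under many-one reductions to distinguish defensible tasks from tasks on which no classifier, of any size, robustly reaches the target.

*Proof.* If $\psi$ has no solution, part (b) shows that every classifier misses the target under $\mathcal A$. Its robust balance or accuracy is no larger. ∎

In the unlabeled case, the second alternative implies concentration: any two sets of probability at least $\gamma$ are within distance $2\varepsilon$. Otherwise, the indicator of the $\varepsilon$-neighborhood of one set would reach the target.

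**Corollary 2 (Attack-Based Defenses Are Not Computationally Robust).** In both settings, the following are equivalent:

1. Some attack-based defense robustly reaches the target, with probability at least $2/3$, on every defensible task.
2. Some attack-based defense reaches the target under $\mathcal A$, with probability at least $2/3$, on every defensible task produced by the reduction.
3. $\Sigma_2^P\subseteq BPP^{NP}$.

In particular, all three are false unless the polynomial hierarchy collapses.

*Proof.* Statement 1 implies statement 2, because robust examples survive.

Assume statement 2. Given $\psi$, run the defense, draw an example and run $\mathcal A$, using the NP oracle to evaluate the classifier. If $\psi$ has a solution, one is found with probability at least $\gamma/3$. Otherwise none is returned. Repetition gives statement 3.

Assume statement 3. Whether some network of size at most $s$ reaches a given robust balance or accuracy on a finite sample is a $\Sigma_2^P$ question. Prefix search thus finds the best such network in randomized polynomial time with an NP oracle. There are fewer than $2^{s+1}$ networks, so by Hoeffding's inequality $O(s)$ examples estimate all their values within any fixed constant. This gives statement 1.

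Finally, statement 3 implies $\Sigma_2^P\subseteq P^{NP}/\mathrm{poly}\subseteq\Pi_2^P/\mathrm{poly}$, which collapses the hierarchy [30]. ∎

**Corollary 3 (Polynomial-Time Version).** Unless $NP=RP$, statement 2 is also false when the defense, its classifier and the attacker all run in polynomial time without an NP oracle.

*Proof.* Restrict the reduction to circuits $\psi$ without the variables $w$. Deciding whether they have a solution is NP-complete, and Link needs no oracle. The argument of Corollary 2 then gives an RP algorithm. ∎

**Corollary 4 (Flagging Does Not Help).** Allow both the network and $h$ to output a flag $\star$. Flagged genuine examples count toward neither balance nor accuracy, and flagged points are never adversarial. Then Theorem 1, and Theorem 2 with $k=1$, hold with radius $2\varepsilon$ in both parts.

*Proof.* For (a), let the network flag when all its previous outputs vanish. This is achieved by doubling them and adding a constant output 1 for $\star$. The examples that were shown to be robust are not flagged. By Lemma 3(c) and (3.1), no wrong output is positive within distance $2\varepsilon$ of them.

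For (b), keep the groups of Theorem 1, and in Theorem 2 use the groups $\{y:h(\Phi(c,y))=c\}$. Two compatible members of a team are unflagged, have different predictions, and are within distance $2\varepsilon$ by Lemma 3(a). Each is therefore adversarial for the other, and Lemma 7 applies as before. ∎

The doubled radius reflects the correspondence between detection and classification in [27].

### 5.4 The Constant $k/(k+1)$ Is Optimal

The following bound is not a new technique. It is the algorithm of [12], with the analysis of [1] adapted to top-$k$ predictions.

**Theorem 3.** Let OPT be the least robust top-$k$ error of a network of size at most $s$. For every $\gamma>0$, an attack-based defense has robust top-$k$ error at most $(k+1)\mathrm{OPT}+\gamma$, with probability at least $2/3$.

*Proof.* Let $1/\beta$ be a large integer constant and let $T=\lceil\beta^{-2}\ln|X|\rceil$. Draw $O(sT/\beta^2)$ examples $(x_i,c_i)$, and let $\widehat{\mathrm{OPT}}$ be the optimum on this sample. We choose networks $f^1,\dots,f^T$ in turn.

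In round $l$, give $z\in B(x_i,\varepsilon)$ the weight $(1+\beta)^M$, where $M$ counts the earlier networks that omit $c_i$ at $z$. Draw $O((s+\log T)/\beta^2)$ pairs $(z,c_i)$, with $i$ uniform and $z$ proportional to its weight. To do so, scale the weights to integers and generate uniformly a point together with a nonnegative integer below its weight. Use the NP oracle to find a network $f^l$ of size at most $s$ with the fewest errors on these pairs.

Let $e_{i,l}$ be the weighted error of $f^l$ on the $i$-th ball. With high probability, its average over $i$ is at most $\widehat{\mathrm{OPT}}+\beta$ in every round. Let $\lambda_i$ be the largest fraction of the $T$ networks that omit $c_i$ at a single point of that ball. Comparing the weight of this point with the total weight gives
$$(1+\beta)^{T\lambda_i}\le|X|\exp\Big(\beta\sum_le_{i,l}\Big).$$
Since $\ln(1+\beta)\ge\beta/(1+\beta)$, the average of the $\lambda_i$ is at most $(1+\beta)(\widehat{\mathrm{OPT}}+2\beta)$.

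Output the $k$ labels with the most votes. There are $kT$ votes in total, so an omitted label has at most $kT/(k+1)$ of them. A non-robust example thus has $\lambda_i\ge1/(k+1)$. By Markov's inequality, the robust error on the sample is at most $(k+1)(\widehat{\mathrm{OPT}}+5\beta)$. A union bound over the at most $2^{(s+1)T}$ ensembles transfers this to the distribution, at a cost of $O(k\beta)$. ∎

If a network has robust accuracy $k/(k+1)+\gamma$, this defense reaches at least $k\gamma$, which exceeds chance once $K>1/\gamma$. No larger constant can therefore replace $k/(k+1)$ in Theorem 2 for all $K$, unless the hierarchy collapses.

The proof also shows why Theorem 2 concerns deterministic classifiers. Answering with a fresh random $f^l$ has expected error $\mathrm{OPT}+O(\beta)$ against an attacker that has one attempt and cannot see the choice.

## 6 Conclusion

We showed that the gap between attacking and defending does not depend on prescribing an architecture. Unless the polynomial hierarchy collapses, there are tasks on which a shallow network is robust on almost all inputs, yet a given attack-based defense cannot keep even two small classes apart. With labels, the same defenses can be held to chance. In both cases, a classifier that resists one fixed attacker reveals the solution of a $\Sigma_2^P$-complete problem.

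These are worst-case results about deterministic classifiers and $L_\infty$ balls. The tasks are synthetic, and the degree of the attacker's polynomial running time grows quickly as $\gamma$ shrinks. Whether natural data distributions display the same asymmetry remains open.
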